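\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Oc}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\NAES}{\texttt{NAES}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Noise Adaptation Evolution Strategy and the Complexity of\\ Nonconvex Derivative-Free Optimization under Every Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds in noisy derivative-free optimization (DFO) usually depend on the size or the variance of the noise, and can then be far from the true cost. We determine how many evaluations are needed to find an $\eps$-stationary point of a smooth nonconvex function of $n$ variables when each value carries a bounded adversarial error and a random error with an \emph{arbitrary} law. No moment, density, symmetry or shape condition is imposed. Up to logarithmic factors in the count and in the adversarial level, the answer is $nLD/(\eps^2h)$. Here $L$ is the Lipschitz constant of the gradient and $D$ is the initial gap. The number $h$ is the largest squared Hellinger distance between the law, smoothed at the adversarial level, and its shifts by at most $\eps^2/(L\sqrt n)$. The lower bound covers all randomized methods, from polylogarithmic dimension on. It is attained by a noise adaptation evolution strategy (\NAES), which can learn from data which noisy values are informative. At the noise-limited accuracy, not knowing the law costs only logarithmic factors, unless its spread exceeds $\sqrt nD$. For uniform noise the complexity is $\tilde\Theta(n^{3/2}\eps^{-4})$, against $\tilde\Theta(n^2\eps^{-6})$ for Gaussian noise.
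\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{e.prob}
\min_{x\in\R^n}f(x)
\end{equation}
by derivative-free optimization (DFO), for a smooth and possibly nonconvex $f$ with gradient $g$. The only access to $f$ is a \emph{noisy oracle} whose $i$-th call, at a point $x$, returns
\begin{equation}\label{e.oracle}
\tilde f_i(x)=f(x)+e_i+\xi_i,\qquad |e_i|\le\omega,\qquad \xi_i\sim P.
\end{equation}
The errors $e_i$ are adversarial. The errors $\xi_i$ are independent, and their law $P$ is any probability measure on $\R$. We seek a point with $\|g(x)\|\le\eps$.

With exact values, randomized direct search needs $\Oc(n\eps^{-2})$ evaluations \cite{GRVZ}. Bounded noise limits the attainable accuracy \cite{BBN,RL,JLGJ}. For this case, Kimiaei and Yousefi \cite{KY} proposed the direction adaptation evolution strategy (\texttt{DAES}), with complexity bounds down to a gradient norm of order $\sqrt{nL\omega}$. To guard against spuriously good values, \texttt{DAES} keeps the population whose ranked values are best separated. Its authors found no systematic gain from this criterion and suggested looking for others. Their analysis concerns $e_i$ alone, whereas their experiments use uniform noise. This raises two questions. What is the best use of noisy values when $P$ is unknown? How many evaluations are then needed?

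Under random noise of finite variance, averaging yields $\Oc(n^2\eps^{-6})$ evaluations \cite{ACPT}. Medians and trimmed means have also been analyzed in DFO \cite{LR}. Lower bounds for additive noise mostly concern convex objectives and laws that behave like the Gaussian \cite{Shamir,ACPT}. For nonconvex objectives, the chain construction of \cite{CDHS} gives $\Omega(\eps^{-2})$ gradient evaluations; see \cite{FD} for exact oracles in fixed dimension. Xia and Yuan \cite{XY} proved $\Omega(n\eps^{-2})$ for exact values when $n$ is at least of order $\eps^{-2}\log\eps^{-1}$, and $\Omega(n\eps^{-4})$ for reusable smooth sample functions. None of these results describes the dependence on $P$.

In statistics, the difficulty of locating a shifted law is measured by a Hellinger modulus. The resulting rate is attainable for known unimodal laws, and for unknown symmetric log-concave laws \cite{CV,WG}. However, Compton and Valiant \cite{CV} showed that it is unattainable for some known laws, and for unknown symmetric unimodal laws. Hence one cannot reach this rate in general by estimating each value of $f$ on its own.

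\subsection{Our Contribution}

We show that the Hellinger modulus nevertheless governs nonconvex DFO for every law. Let $g$ be $L$-Lipschitz, let $f(x^0)-\inf f\le D$, and put
\begin{equation}\label{e.h}
T:=\frac{LD}{\eps^2},\qquad \tau:=\frac{\eps^2}{L\sqrt n},\qquad Q:=P*\mathcal N(0,\sigma^2),\qquad h_\sigma:=\sup_{|t|\le\tau}H^2(Q,Q_t).
\end{equation}
Here $Q_t$ is $Q$ shifted by $t$, and $H^2(Q,Q'):=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The \textbf{\textit{spread}} $W$ is the length of an interval of $P$-mass at least $1-h_\sigma/8$. For $0<\sigma\le\tau$, we prove three results.
\begin{enumerate}[label=(\roman*)]
\item If $\omega$ exceeds $\sigma$ by a logarithmic factor and $n$ is at least of order $\log^2(T/h_\sigma)$, every method needs $\tilde\Omega(nT/h_\sigma)$ evaluations, even if it knows $P$. This also holds for $\sigma=\omega=0$.
\item If $\omega$ is below $\sigma$ by a polylogarithmic factor and $P$ is known, $\tilde\Oc(nT/h_\sigma)$ evaluations suffice.
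\item For the same $\omega$ and unknown $P$, our noise adaptation evolution strategy (\NAES) needs $\tilde\Oc((nT+W/\sigma)/h_\sigma)$ evaluations. At the noise-limited accuracy, where $\sigma=\tau$, the term $W/\sigma$ is at most $nT$ whenever $W\le\sqrt nD$.
\end{enumerate}
We know of no earlier matching bounds for nonconvex DFO that cover general laws, or even the uniform law.

Two features of optimization remove the statistical obstacles. First, smoothness predicts each difference of values to within a short window, and we show that every law has a window in which shifts can be estimated at the Hellinger rate. Second, a run compares about $nT$ pairs of points, so the cost of learning the noise is shared among them. The lower bound rests on an inequality for adaptive linear measurements under an arbitrary law, and on a hard function built on a binary tree.

Several tools are borrowed. Mirrored orthogonal sampling appears in \cite{WEB}, and Gaussian smoothing of an irregular law in \cite{GLPV}. The reduction of a Hellinger distance to one likelihood-ratio set is from \cite{BNOP,PJL}, and its use with interval counts is from \cite{CV}. Selection by largest separation is suggested by \cite{KY}, although our separation is a different quantity. The choice $\sigma=\tau$ gives the accuracy $\tilde\Oc(n^{1/4}\sqrt{L\omega})$. This gain over $\sqrt{nL\omega}$ reflects the known effect of randomized smoothing on bounded noise \cite{RL,JLGJ}, and we do not claim it as new.

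\subsection{Notation and Organization}

We write $[n]:=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may vary. A tilde on $\Oc$, $\Omega$ or $\Theta$ hides logarithms, which are explicit in the theorems. The class $\Ac_k$ consists of all unions of at most $k$ intervals. For a law $Q$ and $s>0$, let $h_Q(s):=\sup_{|t|\le s}H^2(Q,Q_t)\in(0,1]$. The triangle inequality for $H$ gives
\begin{equation}\label{e.scale}
h_Q(js)\le j^2h_Q(s),\qquad j\in\mathbb N.
\end{equation}

Section~\ref{s.method} describes \NAES. Section~\ref{s.analysis} proves the upper and lower bounds, Section~\ref{s.examples} evaluates them for common laws, and Section~\ref{s.conclusion} concludes.

\section{\NAES: A New DFO Method}\label{s.method}

\NAES{} receives $L$, $D$, $\eps$, a smoothing level $\sigma\in(0,\tau]$, a failure probability $\gamma\in(0,1/2]$, an iteration limit $\ell_{\max}$ and an evaluation budget $N\ge3n\ell_{\max}$. It receives no information on $P$. It sets
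\begin{equation}\label{e.param}
\begin{gathered}
k:=n\ell_{\max},\qquad m:=\lfloor N/(3k)\rfloor,\qquad r:=\lceil\log_2(4m)\rceil,\\
J:=\lceil\log_2(576r\tau/\sigma)\rceil,\qquad \Lambda:=2\sqrt{\log(8k/\gamma)}.
\end{gathered}
\end{equation}
A \textbf{\textit{batch}} at $x$ consists of repeated oracle calls at $x$, with an independent $\mathcal N(0,\sigma^2)$ variable added to each answer.

\subsection{Calibration Phase}

For a Borel set $A\subset\R$, define the \textbf{\textit{profile}} $\phi_A$, the \textbf{\textit{discrepancy}} $d_A$ and the \textbf{\textit{separation}} $\Delta_A$ by
\begin{equation}\label{e.sep}
\phi_A(a):=\sqrt{Q(A+a)},\qquad d_A(t):=\sup_{a\in\R}|\phi_A(a+t)-\phi_A(a)|,\qquad \Delta_A(s):=\sup_{|t|\le s}d_A(t).
\end{equation}
A hat indicates that $Q$ is replaced by the empirical measure of a batch. Both $d_A$ and $\Delta_A$ are unchanged when the measure is shifted.

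\NAES{} draws one batch of size $km$ at $x^0$. From it, the method selects a \textbf{\textit{template}} $A$ and then a \textbf{\textit{window}} $s$:
\begin{equation}\label{e.calib}
A\in\argmax_{B\in\Ac_k}\hat\Delta_B(\tau),\qquad
s\in\argmax_{s'\in\{2^{-j}\tau:\,j\in[J]\}}\bigl(\hat\Delta_A(2s')-\hat\Delta_A(s')\bigr).
\end{equation}
The template specifies which noisy values are worth counting. The window is the range of shifts that these counts can resolve. Empirical profiles take finitely many values, so the extrema in \eqref{e.calib} and \eqref{e.align} are attained.

\subsection{Mutation Phase}

The state consists of an iterate $x$, a gradient estimate $p$ and an error radius $\rho$. Initially $x=x^0$ and $p=0$, and $\rho$ is the smallest number $2^i\eps/2\ge\sqrt{2LD}$ with $i\in\mathbb N_0$. Each iteration draws a uniformly random orthonormal basis $u^1,\dots,u^n$ and forms the symmetric mutation points
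\begin{equation}\label{e.mut}
y^j_\pm:=x\pm\alpha u^j,\qquad j\in[n],\qquad\text{where}\quad \alpha:=\frac{s\sqrt n}{16\Lambda\rho}.
\end{equation}

\subsection{Alignment Phase}

The vector $p$ predicts the difference $f(y^j_+)-f(y^j_-)$ up to the residual
\[
t^j:=f(y^j_+)-f(y^j_-)-2\alpha p^Tu^j .
\]
\NAES{} draws batches of size $m$ at $y^j_\pm$ and slides their profiles $\hat\phi^\pm_A$ against each other, within the window:
\begin{equation}\label{e.align}
\hat t^j\in\argmin_{|t|\le s}\ \sup_{a\in\R}\bigl|\hat\phi^+_A(a+2\alpha p^Tu^j+t)-\hat\phi^-_A(a)\bigr|.
\end{equation}

\subsection{Recombination Phase}

All mutation directions are recombined into the new estimate
\begin{equation}\label{e.rec}
p^+:=p+\sum_{j=1}^n\frac{\hat t^j}{2\alpha}\,u^j .
\end{equation}
This is a central-difference correction in a random basis. The iteration is \emph{successful} if $\|p^+\|>3\rho/2$.

\subsection{The \NAES{} Algorithm}

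Algorithm~\ref{alg} uses at most $km+2n\ell_{\max}m\le N$ evaluations.

\begin{algorithm}[H]
\caption{\NAES}\label{alg}
\begin{algorithmic}[1]
\State set the parameters by \eqref{e.param}, select $A$ and $s$ by \eqref{e.calib}, and initialize $x$, $p$, $\rho$;
\For{$\ell\in[\ell_{\max}]$}
\State generate $y^j_\pm$ by \eqref{e.mut} and compute $\hat t^j$ by \eqref{e.align}, for $j\in[n]$;
\State replace $p$ by $p^+$ from \eqref{e.rec};
\If{$\|p\|>3\rho/2$} set $x:=x-\rho\,p/(2L\|p\|)$;
\ElsIf{$\rho>\eps/2$} set $\rho:=\rho/2$;
\Else{} \Return $x$;
\EndIf
\EndFor
\State \Return $x$;
\end{algorithmic}
\end{algorithm}

\section{Analytical Study of \NAES}\label{s.analysis}

We first analyze \NAES{} under deterministic error bounds (Subsection~\ref{s.det}). We then show that these bounds hold with high probability (Subsection~\ref{s.rand}), and that no method is substantially faster (Subsection~\ref{s.lower}).

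\subsection{Assumptions}

\begin{assumption}
$\mathbf{(A_L)}$. We have $n\ge2$, and $f$ has an $L$-Lipschitz gradient on $\R^n$.
\end{assumption}
\begin{assumption}
$\mathbf{(A_D)}$. We have $f(x^0)-\inf f\le D$ and $T\ge1$.
\end{assumption}
\begin{assumption}
$\mathbf{(A_N)}$. In \eqref{e.oracle}, the error $e_i\in[-\omega,\omega]$ may be random and may depend on $f$, on the current point and on the entire past. The error $\xi_i\sim P$ is independent of these and of $e_i$.
\end{assumption}

These assumptions are in force throughout. The bounded noise of \cite{KY} corresponds to $P=\delta_0$. We measure the best template by
\[
S_k:=\sup_{A\in\Ac_k}\Delta_A(\tau)\in(0,1].
\]

\subsection{Complexity with Deterministic Error Bounds}\label{s.det}

Lemma~\ref{l.capture} shows that one template retains almost all of $h_\sigma$. Lemma~\ref{l.smooth} shows that every template is insensitive to shifts well below $\sigma$, which controls the adversary. It also forces the separation to grow at some intermediate scale. By Lemma~\ref{l.alias}, distinct shifts cannot be confused at such a scale. These facts yield the alignment accuracy (Proposition~\ref{p.align}) and the iteration bounds (Proposition~\ref{p.iter}).

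\begin{lemma}[\textbf{Separation captures the modulus}]\label{l.capture}
There is an integer $k'$ with
\[
k'\le C\Bigl(1+\frac W\sigma\Bigr)\log^2\frac{4(1+W/\sigma)}{h_\sigma}
\qquad\text{and}\qquad
S_{k'}^2\ge\frac{c\,h_\sigma}{\log(4/h_\sigma)}.
\]
Moreover, $S_{k'}^2\le\lceil k'/k\rceil S_k^2$.

\textbf{Proof:} See Appendix~\ref{a.capture}.
\end{lemma}

\begin{lemma}[\textbf{Insensitivity to small shifts}]\label{l.smooth}
For every Borel set $A$ and $0\le t\le\sigma/(4r)$,
\[
\Delta_A(t)\le6\sqrt{rt/\sigma}\,\Delta_A(\tau)+m^{-1/2}.
\]

\textbf{Proof:} See Appendix~\ref{a.smooth}.
\end{lemma}

\begin{lemma}[\textbf{Identifiability in the window}]\label{l.alias}
For every Borel set $A$, $s>0$ and $|t|\le2s$,
\[
d_A(t)\ge\frac{|t|}{3s}\bigl(\Delta_A(2s)-\Delta_A(s)\bigr).
\]

\textbf{Proof:} See Appendix~\ref{a.alias}.
\end{lemma}

Put $\zeta:=1/(5000J\Lambda)$. Given $S>0$, a batch at $x$ is called \textbf{\textit{accurate for $A$}} if
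\begin{equation}\label{e.acc}
\mathrm{err}(A):=\sup_{a\in\R}|\hat\phi_A(a+f(x))-\phi_A(a)|\le3\zeta S.
\end{equation}

\begin{proposition}[\textbf{Alignment accuracy}]\label{p.align}
Let $m^{-1/2}\le\zeta S$, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $S=S_k$, and the calibration batch is accurate for all sets in $\Ac_k$;
\item $A$ is given, $S=\Delta_A(\tau)$, and $s$ is selected as in \eqref{e.calib} with $\Delta_A$ in place of $\hat\Delta_A$.
\end{enumerate}
If the batches at $y^j_\pm$ are accurate for $A$, then
\begin{equation}\label{e.imp}
|t^j|\le s\quad\Longrightarrow\quad|\hat t^j-t^j|\le s/(32\Lambda).
\end{equation}

\textbf{Proof:} See Appendix~\ref{a.align}.
\end{proposition}

For the current $x$ and $\alpha$, let $R(u):=(f(x+\alpha u)-f(x-\alpha u))/(2\alpha)-g(x)^Tu$.

\begin{proposition}[\textbf{Iteration bounds}]\label{p.iter}
Suppose that, in every iteration and for all $j\in[n]$, \eqref{e.imp} holds and
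\begin{equation}\label{e.frame}
|(g(x)-p)^Tu^j|\le\frac{\Lambda\|g(x)-p\|}{\sqrt n},\qquad |R(u^j)|\le\frac{\Lambda L\alpha}{\sqrt n}.
\end{equation}
If $\ell_{\max}\ge\ell_T$, then \NAES{} returns a point with $\|g(x)\|\le\eps$, where
\begin{enumerate}[label=(\roman*)]
\item $\ell_T=\lceil15T\rceil$ for nonconvex functions;
\item $\ell_T=\Oc(L\bar r/\eps+\log(2T))$ for convex functions whose level set at $x^0$ lies within distance $\bar r$ of a minimizer;
\item $\ell_T=\Oc((L/\mu_c)\log(2T))$ for $\mu_c$-strongly convex functions.
\end{enumerate}

\textbf{Proof:} See Appendix~\ref{a.iter}.
\end{proposition}

\subsection{Complexity with Random Noise}\label{s.rand}

Because of the adversary, the values in a batch are neither independent nor identically distributed. Lemma~\ref{l.dev} bounds the profile errors nonetheless. The number of intervals enters linearly when the template is selected, but only logarithmically when it is used. Theorem~\ref{t.upper} exploits this difference.

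\begin{lemma}\label{l.dev}
Let $\omega\le\sigma$, $\delta\in(0,1)$ and $k\in\mathbb N$. For a batch of size $M$, each of the following holds with probability at least $1-\delta$, conditionally on the past:
\begin{enumerate}[label=(\roman*)]
\item $\mathrm{err}(A)\le\Delta_A(\omega)+C\sqrt{k\log(2kM/\delta)/M}$ for all $A\in\Ac_k$;
\item $\mathrm{err}(A)\le\Delta_A(\omega)+C\sqrt{\log(2kM/\delta)/M}$ for one set $A\in\Ac_k$ fixed before the batch.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract $f(x)$ from all values, and let $\hat Q$ be their empirical measure. Given the past and $e_i$, the $i$-th value has law $Q_{e_i}$. For a set $B$, let $p_+(B)$ and $p_-(B)$ be the supremum and infimum of $Q_e(B)$ over $|e|\le\omega$. The count $M\hat Q(B)$ lies stochastically between binomial variables with success probabilities $p_\pm(B)$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, therefore,
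\begin{equation}\label{e.chern}
\sqrt{p_-(B)}-\eta\le\sqrt{\hat Q(B)}\le\sqrt{p_+(B)}+\eta
\end{equation}
except with probability $2e^{-M\eta^2}$.

Let $q$ be the density of $Q$. The measure $\nu$ with density $\sup_{|e|\le\omega}q(\cdot-e)$ dominates every $Q_e$. Its mass is at most $1+2\omega/(\sigma\sqrt{2\pi})\le2$. Cut $\R$ into $G:=4kM$ intervals of equal $\nu$-mass, called cells. For $B\in\Ac_k$, let $B^-$ be the union of the cells inside $B$, and $B^+$ the union of the cells that meet $B$. These differ by at most $2k$ cells, so $\nu(B^+\setminus B^-)\le1/M$. Hence \eqref{e.chern} for $B^\pm$ implies \eqref{e.chern} for $B$, with $\eta+M^{-1/2}$ in place of $\eta$. For $B=A+a$, both $\sqrt{p_\pm(B)}$ are within $\Delta_A(\omega)$ of $\phi_A(a)$.

It remains to count the sets $B^\pm$. Each is a union of at most $k$ runs of cells, so in (i) there are at most $(G+1)^{2k}$. In (ii), $(A+a)^\pm$ changes with $a$ only when an endpoint meets a cell boundary, so there are at most $2(4kG+1)$. A union bound completes the proof.
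\end{proof}

\begin{theorem}[\textbf{Upper bound}]\label{t.upper}
Let $P$ be any law, $0<\sigma\le\tau$ and $\ell_{\max}\ge\ell_T$. Put $\Lc:=\log(N(\tau+W)/(\sigma\gamma))$, and suppose that $\omega\le\sigma/(C\Lc^4)$. Then \NAES{} returns a point with $\|g(x)\|\le\eps$, with probability at least $1-\gamma$, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $N\ge C\Lc^4\,n\ell_{\max}/S_k^2$;
\item $N\ge C\Lc^7\,(n\ell_{\max}+W/\sigma)/h_\sigma$;
\item $N\ge C\Lc^5\,n\ell_{\max}/h_\sigma$, and $A$ and $s$ are computed from $P$ instead of a calibration batch.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $S:=S_k$. Since $r$, $J$ and $\Lambda^2$ are at most $C\Lc$, we have $\zeta^{-2}\le C\Lc^3$. The hypotheses thus give
\[
6\sqrt{r\omega/\sigma}\le\zeta\qquad\text{and}\qquad m^{-1/2}\le C\sqrt{\Lc/m}\le\zeta S.
\]
By Lemma~\ref{l.smooth}, $\Delta_A(\omega)\le2\zeta S$ for all $A\in\Ac_k$. Take $\delta:=\gamma/(6k)$. Apply Lemma~\ref{l.dev}(i) to the calibration batch, with $M=km$. Apply Lemma~\ref{l.dev}(ii) to each of the at most $2k$ later batches, with $M=m$. With probability at least $1-\gamma/2$, all the accuracy requirements of Proposition~\ref{p.align} hold, and so \eqref{e.imp} holds throughout the run.

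For $u$ uniform on the unit sphere and a $1$-Lipschitz function $\Phi$, L\'evy's inequality \cite{Ledoux} states that
\[
\mathbb P(|\Phi(u)-\E\Phi(u)|>t)\le2e^{-(n-1)t^2/2}.
\]
The functions $u\mapsto(g(x)-p)^Tu$ and $R$ are odd, so they have mean zero. On the unit ball, $\nabla R(u)=\frac12(g(x+\alpha u)+g(x-\alpha u))-g(x)$ has norm at most $L\alpha$. Hence each inequality in \eqref{e.frame} fails with conditional probability at most $2e^{-\Lambda^2/4}=\gamma/(4k)$. There are at most $2k$ of them in the run. Proposition~\ref{p.iter} now gives the claim.

(ii) Here $\log(4/h_\sigma)\le C\Lc$. By Lemma~\ref{l.capture},
\[
k/S_k^2\le(k+k')/S_{k'}^2\le C\Lc^3(k+W/\sigma)/h_\sigma,
\]
so (i) applies.

(iii) By Lemma~\ref{l.capture}, choose $A\in\Ac_{k'}$ such that $S:=\Delta_A(\tau)$ satisfies $S^2\ge ch_\sigma/\Lc$. Since $\log k'\le C\Lc$, the proof of (i) applies with Lemma~\ref{l.dev}(ii) for $\Ac_{k'}$ and with case (b) of Proposition~\ref{p.align}.
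\end{proof}

\subsection{A Matching Lower Bound}\label{s.lower}

Lemma~\ref{l.link} shows that finding one hidden direction takes about $n/h_\sigma$ evaluations, whatever the law. Proposition~\ref{p.hard} provides a function on which about $T$ such directions must be found one after another. Theorem~\ref{t.lower} combines the two.

\subsubsection{Finding One Hidden Direction}

Shifts of $Q$ may have infinite relative entropy, as for the uniform law. We therefore disclose a measurement exactly whenever it is unusually informative, and show that this seldom happens. The bookkeeping resembles the update rounds in \cite{HR}.

\begin{lemma}\label{l.link}
Let $Q$ be any law, $s>0$, $h:=h_Q(s)$ and $\lambda:=\log(4/h)$. Let $w\sim\mathcal N(0,I_b)$. For $i\in[M]$, a randomized procedure adaptively chooses $q_i\in\R^b$ with $\|q_i\|\le1$ and $s_i\in[-s,s]$. It observes $s_iq_i^Tw+\xi_i$, with independent $\xi_i\sim Q$. Then
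\[
\E\max_{i\in[M]}(q_i^Tw)^2\le C(\lambda+Mh\lambda^2).
\]
\end{lemma}

\begin{proof}
Fix the internal randomness of the procedure and put $\kappa:=\lceil\sqrt{8\lambda}\rceil$. We generate an enlarged transcript. It contains a subspace, initially $\{0\}$, together with the orthogonal projection $\Pi w$ of $w$ onto it.

At step $i$, let $y:=q_i^T(I-\Pi)w$. After subtracting $s_iq_i^T\Pi w$, the observation has law $Q':=Q_{s_iy}$. Define the measure $\mu:=\min\{Q',4Q\}$ if $|y|\le\kappa$, and $\mu:=0$ otherwise. Let $\beta:=1-\mu(\R)$, and draw a symbol from $\mu+\beta\delta_*$. A real symbol is used as the observation. The symbol $*$ is a \emph{flag}. In that case we add $q_i$ to the subspace and record the new $\Pi w$, which determines $y$. We then draw the observation from $(Q'-\mu)/\beta$. In this way the observations have the correct law.

Define a \emph{reference process} by drawing each symbol from $(1-h/2)Q+(h/2)\delta_*$ instead. After a flag with $\beta=0$, it draws the observation from $Q$. With $z:=d\mu/dQ\le4$, the relative entropy between the two symbol laws is
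\[
\int z\log z\,dQ+(1-\beta)\log\frac1{1-h/2}+\beta\log\frac{2\beta}h.
\]
If $|y|\le\kappa$, then $H^2(Q,Q')\le\kappa^2h$ by \eqref{e.scale}. Since $\int z\,dQ\le1$,
\[
\int z\log z\,dQ\le\int(z-1)^2dQ\le9\int(\sqrt z-1)^2dQ\le18\kappa^2h.
\]
In the same case $\beta\le8\kappa^2h$, because $dQ'\le4(\sqrt{dQ'}-\sqrt{dQ})^2$ wherever $dQ'>4\,dQ$. If $|y|>\kappa$, then $z=0$, a flag is certain, and $\|\Pi w\|^2$ increases by at least $\kappa^2$.

Let $X\le\|w\|^2$ be the final value of $\|\Pi w\|^2$, and let $Z$ be the number of flags. Let $\mathcal D$ be the relative entropy of the true joint law of $w$ and the transcript with respect to the reference law. The chain rule and the bounds above give
\begin{equation}\label{e.kl}
\mathcal D\le19M\kappa^2h+\log(2/h)\,\E Z,\qquad \E Z\le8M\kappa^2h+\E X/\kappa^2.
\end{equation}

In the reference process the symbols carry no information on $w$. Given the transcript, $(I-\Pi)w$ therefore has law $\mathcal N(0,I-\Pi)$. Each flag adds to $\|\Pi w\|^2$ either zero or the square of a fresh standard normal variable $Y$. Since $\E e^{Y^2/4}=\sqrt2$, the variable $\exp(X/4-Z\log\sqrt2)$ has reference expectation at most $1$. The Donsker--Varadhan inequality $\E\Phi\le\mathcal D+\log\E_{\rm ref}e^\Phi$ and \eqref{e.kl} give
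\[
\tfrac14\E X\le19M\kappa^2h+\lambda\,\E Z\le M\kappa^2h(19+8\lambda)+\tfrac18\E X.
\]
Thus $\E X\le CMh\lambda^2$. Finally, $|q_i^Tw|\le\sqrt X$ at flagged steps, and $|q_i^Tw|\le\sqrt X+\kappa$ at all others.
\end{proof}

\subsubsection{A Hard Function on a Binary Tree}

Hidden random directions and the map $\pi(y):=y/\sqrt{1+\|y\|^2}$ are used as in \cite{CDHS}. We apply $\pi$ to each block at its own scale, so that distant queries cannot amplify the signal. Blocks are reused, as in the pebbling of a tree, which keeps the dimension small.

Take a complete binary tree of height $K$. Number its $I:=2^{K+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root is thus $I$. The left and right children of a node $v$ are $v^-$ and $v^+$.

Reserve in $\R^n$ two blocks of $b:=\lfloor n/(2K+2)\rfloor$ coordinates for each height $j=0,\dots,K$. All right children of height $j$ share one of them, and all other nodes of height $j$ share the other. Let $x_{[v]}$ be the block of $v$. Each node has its own hidden vector $w_v\in\R^b$.

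Fix smooth nondecreasing functions $\chi,\psi:\R\to[0,1]$. We require $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$, as well as $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1$ on $[1/4,1/2]$. For a node $v$ of height $j$, define the \textbf{\textit{score}} $z_v$, the \textbf{\textit{gate}} $a_v$ and the rewards $V_v$, $U_v$ by
\begin{equation}\label{e.tree}
\begin{aligned}
z_v&:=w_v^T\pi(2^{-j/2}x_{[v]}),\qquad a_v:=\chi(z_v),\qquad c_j:=9\cdot2^j,\\
V_v&:=\begin{cases}c_0(z_v+2),&j=0,\\ U_{v^-}+a_{v^-}U_{v^+}+c_ja_{v^+}(z_v+2),&j\ge1,\end{cases}\\
U_v&:=(1-a_v)V_v+c_j\bigl((5j+4)a_v+\psi(z_v)\bigr).
\end{aligned}
\end{equation}
Finally, put $F(x):=\frac12\|x\|^2-U_I(x)$. Completing the left subtree of $v$ activates the right one. Completing the right one creates a slope towards $w_v$. Once $a_v=1$, the whole subtree is replaced by a constant, which frees its blocks.

\begin{proposition}[\textbf{Properties of the hard function}]\label{p.hard}
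If $1\le\|w_v\|\le2$ for all $v$, then
\begin{enumerate}[label=(\roman*)]
\item $F(0)-\inf F\le45(K+1)2^K$, and $\nabla F$ is Lipschitz with constant $L_0:=C(K+1)^2$;
\item $\|\nabla F(x)\|>1$ whenever $z_I(x)\le1/2$.
\end{enumerate}
For arbitrary $w_v$, let $F_i$ arise from $F$ by replacing $a_v$ and $\psi(z_v)$ with $0$ for all $v\ge i$. Then
\begin{enumerate}[label=(\roman*),start=3]
\item $F_i$ does not depend on $w_v$ for $v>i$, and $F_i(x)=F(x)$ if $z_v(x)\le1/8$ for all $v\ge i$;
\item for a leaf $i$, $F_i=F_i^0-9\theta_iz_i$, where $F_i^0$ and $\theta_i\in[0,1]$ depend only on $x,w_1,\dots,w_{i-1}$.
\end{enumerate}

\textbf{Proof:} See Appendix~\ref{a.hard}.
\end{proposition}

\subsubsection{Minimax Complexity}

\begin{theorem}[\textbf{Lower bound}]\label{t.lower}
Let $P$ be any law, $\sigma\ge0$, $T\ge C$ and $n\ge C\log^2(T/h_\sigma)$. Suppose that
\begin{equation}\label{e.lower}
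1\le N\le\frac{c\,nT}{h_\sigma\log^9T\,\log^2(4/h_\sigma)}\qquad\text{and}\qquad\omega\ge\sigma\sqrt{2\log(64N)}.
\end{equation}
For every randomized method that uses at most $N$ evaluations, there are an objective and an adversary satisfying $\mathbf{A_L}$, $\mathbf{A_D}$ and $\mathbf{A_N}$ for which the output has $\|g(x)\|>\eps$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
\emph{The instance.} Let $x^0=0$. Take the largest $K$ with $45L_0(K+1)2^K\le T$. Then $K\le\log_2T$ and $2^K\ge cT/\log^3T$. The condition on $n$ gives $b\ge cn/\log T$ and $b\ge C\log(nT/h_\sigma)$.

Draw independent vectors $w_v\sim\mathcal N(0,(2/b)I_b)$ and put
\[
f(x):=\frac{L_0\eps^2}{L}\,F\Bigl(\frac{Lx}{L_0\eps}\Bigr).
\]
Define $f_i$ from $F_i$ in the same way, and evaluate all scores at the rescaled point. Except with probability $2Ie^{-b/16}\le1/32$, all $\|w_v\|$ lie in $[1,2]$. In that case, by Proposition~\ref{p.hard}, $f$ satisfies $\mathbf{A_L}$ and $\mathbf{A_D}$, and $\|g\|>\eps$ wherever $z_I\le1/2$.

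The adversary uses independent $\mathcal N(0,\sigma^2)$ errors, clipped to $[-\omega,\omega]$. Clipping occurs during the run with probability at most $1/32$. At this cost, we may assume that the total errors are independent with law $Q$.

\emph{A surrogate run.} Pad the run to $N$ queries and treat the output as query $N+1$. Keep a counter $i$, initially $1$. If a query has $z_i>1/8$, increase $i$ by one. Then halt if $i=I+1$, and otherwise answer with $f_i$ plus noise.

By Proposition~\ref{p.hard}(iii), a query made while the counter equals $i$ is independent of the vectors $w_v$ with $v>i$. Each of these has $z_v>1/8$ with probability at most $e^{-b/256}$. Except with probability $(N+1)Ie^{-b/256}\le1/32$, this never happens. The surrogate answers then equal the true ones until the halt. If, moreover, the surrogate does not halt, the true output has $z_I\le1/8$.

\emph{Time spent at a leaf.} Put
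\[
s:=9L_0\frac{\eps^2}L\sqrt{\frac2b},\qquad h:=h_Q(s),\qquad\lambda:=\log\frac4h,\qquad M:=\Bigl\lfloor\frac{cb}{h\lambda^2}\Bigr\rfloor.
\]
Since $\tau\le s\le C(K+1)^{5/2}\tau$, \eqref{e.scale} gives $h_\sigma\le h\le Ch_\sigma\log^5T$.

Call a leaf $i$ \emph{fast} if the counter reaches $i$ and leaves it within $M$ further queries. Condition on $w_1,\dots,w_{i-1}$ and on the history at the moment the counter reaches $i$, before any answer from $f_i$. The vector $w:=\sqrt{b/2}\,w_i$ is still standard normal. By Proposition~\ref{p.hard}(iv), answers from $f_i$ are, up to known terms, observations as in Lemma~\ref{l.link}, with $q^Tw=\sqrt{b/2}\,z_i$.

Imagine that the next $M+1$ answers all come from $f_i$. This changes nothing before the counter advances. If $i$ is fast, one of these queries has $(q^Tw)^2>b/128$. By Lemma~\ref{l.link} and Markov's inequality, this has probability at most
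\[
C\bigl(\lambda+(M+1)h\lambda^2\bigr)/b\le1/16,
\]
where we used $b\ge C\lambda$ and $h\lambda^2\le C$.

Hence, except with probability $1/8$, at most half of the $2^K$ leaves are fast. A halt then requires
\[
N+1\ge2^{K-1}(M+1)\ge c\,2^Kb/(h\lambda^2),
\]
which \eqref{e.lower} excludes. Altogether, with probability at least $1-3/32-1/8>3/4$, the instance is admissible and the method fails. Some fixed admissible choice of the $w_v$ therefore proves the claim.
\end{proof}

Let $\mathsf N(P,\omega)$ be the least budget with which some method that knows $P$ finds an $\eps$-stationary point with probability at least $2/3$ on every admissible instance. Theorem~\ref{t.upper} with $\ell_{\max}=\lceil15T\rceil$ and Theorem~\ref{t.lower} give our main result.

\begin{corollary}[\textbf{Complexity under every noise law}]\label{c.main}
Let $P$ be any law, $0<\sigma\le\tau$, $T\ge C$ and $n\ge C\log^2(T/h_\sigma)$. With $\Lc_0:=\log(nT(\tau+W)/(\sigma h_\sigma))$,
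\[
\mathsf N\Bigl(P,\frac{\sigma}{C\Lc_0^4}\Bigr)\le C\Lc_0^5\,\frac{nT}{h_\sigma}
\qquad\text{and}\qquad
\mathsf N\bigl(P,C\sigma\sqrt{\Lc_0}\bigr)\ge\frac c{\Lc_0^{11}}\,\frac{nT}{h_\sigma}.
\]
If $W\le\sqrt nD\sigma/\tau$, then \NAES{} attains the upper bound without knowing $P$, with $\Lc_0^7$ in place of $\Lc_0^5$.
\end{corollary}

\section{Examples}\label{s.examples}

Table~\ref{tab} lists common laws with a scale $a\ge C\tau$. Their moduli $h_0$ are classical \cite{IH}. In every row, a single half-line $A$ has $\Delta_A(\tau)^2=\Theta(h_0)$ for all $\sigma\le\tau$. It ends at the median for the last row, and at the left end of the support for the others.

Theorem~\ref{t.upper}(i) with $\sigma=\tau$ therefore matches Theorem~\ref{t.lower} with $\sigma=0$. For these laws both bounds hold at the same level $\omega$, anywhere in $[0,\tau/(C\Lc^4)]$. Neither knowledge of $P$ nor a condition on $W$ is needed.

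\begin{table}[ht]
\centering
\caption{Nonconvex minimax evaluation complexity, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Law $P$ & Order of $h_0$ & Complexity\\
\midrule
No random noise & $1$ & $nLD\,\eps^{-2}$\\
Uniform & $\tau/a$ & $n^{3/2}L^2Da\,\eps^{-4}$\\
Gamma, fixed shape $\nu\in(0,2)$ & $(\tau/a)^\nu$ & $n^{1+\nu/2}L^{1+\nu}Da^\nu\,\eps^{-2-2\nu}$\\
Gaussian, Laplace, Cauchy & $(\tau/a)^2$ & $n^2L^3Da^2\,\eps^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item Under the uniform noise used for benchmarking in \cite{KY}, a nearly optimal template counts only the lowest values of a batch. The spuriously good values are thus enough to reach the optimal rate. This rate beats the Gaussian one by the factor $\sqrt nLa/\eps^2$.
\item Let $P$ be supported on at most $nT$ points of a lattice $a\mathbb Z$, with any $a>0$. Put $t:=\min\{a/2,\tau\}$ and $\sigma:=t/4$. The union $A$ of the open intervals of radius $t/2$ around the atoms has $Q(A)\ge0.9$ and is disjoint from $A+t$. Thus $S_k=\Theta(1)$. For $\omega\le\sigma/(C\Lc^4)$, \NAES{} has the noiseless complexity $\tilde\Oc(nT)$, however large the variance.
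\end{itemize}

\section{Conclusion}\label{s.conclusion}

Up to logarithms, additive noise multiplies the evaluation complexity of nonconvex DFO by one number, $1/h_\sigma$, whatever its law. Selecting the template with the largest observed separation attains this complexity without knowledge of the law, under the spread condition of Corollary~\ref{c.main}.

The result has limits. For a general law, the two bounds refer to adversarial levels that differ by logarithmic factors. We have not shown that the term $W/\sigma$ is necessary when it dominates, or that the convex and strongly convex bounds are sharp. The law may not depend on $x$. Finally, we count evaluations only, have not optimized constants, and report no numerical experiments.

\appendix
\section{Proofs of the Deterministic Results}

\subsection{Proof of Lemma~\ref{l.capture}}\label{a.capture}

Write $h:=h_\sigma$, and let $q>0$ be the density of $Q$. Enlarge the interval that defines $W$ by $\sigma\sqrt{2\log(16/h)}$ on both sides. The resulting interval $\mathcal W$ has $Q(\mathcal W)\ge1-h/4$.

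Put $\Psi_t(y):=(1-\sqrt{q(y+t)/q(y)})_+$. Then $2H^2(Q,Q_t)=\int(\Psi_t^2+\Psi_{-t}^2)\,dQ$. Hence some $|t|\le\tau$ has $\int\Psi_t^2\,dQ\ge h/2$, and so $\int_{\mathcal W}\Psi_t^2\,dQ\ge h/4$. Pointwise,
\[
\Psi_t^2\le\frac h8+\sum_\beta4\beta^2\,\mathbf 1\{\Psi_t>\beta\},
\]
where $\beta$ runs over the powers of two in $[\sqrt{h/32},1/2]$. For one such $\beta$, the set $B:=\{y\in\mathcal W:\Psi_t(y)>\beta\}$ therefore satisfies $\beta^2Q(B)\ge h':=ch/\log(4/h)$.

The function $G(y):=(1-\beta/2)^2q(y)-q(y+t)$ is at least $\beta q(y)/2$ on $B$. Thus $\int_{\mathcal W}G_+\ge h'/(2\beta)$.

Cut $\mathcal W$ into $M:=\lceil|\mathcal W|/\sigma\rceil$ intervals of length at most $\sigma$, and put $i:=\lceil\log_2(8M/h')\rceil$. Fourier inversion of the Gaussian density gives $|q^{(i)}|\le i!/\sigma^{i+1}$. On each interval, $G$ is therefore within $2^{1-i}/\sigma$ of its Taylor polynomial of degree $i-1$ at the midpoint. Let $A\subset\mathcal W$ be the set where these polynomials are positive. Then $A\in\Ac_{k'}$ with $k':=Mi$, which obeys the stated bound. Where $A$ and $\{G>0\}\cap\mathcal W$ differ, we have $|G|\le2^{1-i}/\sigma$. With $a:=\sqrt{Q(A)}$ and $b:=\sqrt{Q(A+t)}$, it follows that
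\[
(1-\beta/2)^2a^2-b^2=\int_AG\ge\frac{h'}{2\beta}-M2^{1-i}\ge\frac{h'}{4\beta}.
\]
This gives both $a-b\ge\beta a/2$ and $a-b\ge(a^2-b^2)/(2a)\ge h'/(8\beta a)$. Multiplying them yields $S_{k'}^2\ge(a-b)^2\ge h'/16$.

For the last claim, split any $A\in\Ac_{k'}$ into $\lceil k'/k\rceil$ disjoint sets $A_j\in\Ac_k$. Then $\phi_A(a)$ is the Euclidean norm of the vector $(\phi_{A_j}(a))_j$. The triangle inequality gives $d_A(t)^2\le\sum_jd_{A_j}(t)^2$.

\subsection{Proof of Lemma~\ref{l.smooth}}\label{a.smooth}

The function $\mu(a):=Q(A+a)$ is the convolution of a $[0,1]$-valued function with the $\mathcal N(0,\sigma^2)$ density. The $r$-th Hermite polynomial has Gaussian $L^2$-norm $\sqrt{r!}$, so $|\mu^{(r)}|\le\sqrt{r!}/\sigma^r$.

Fix $a$, and write $\phi:=\phi_A(a)$ and $\Delta:=\Delta_A(\tau)$. Let $\Phi$ be the Taylor polynomial of degree $r-1$ of $y\mapsto\mu(a+y)-\mu(a)$ at $0$. On $|y|\le\sigma/2$ its error is at most $2^{-r}$. Since $\sigma\le\tau$, we have $|\Phi|\le B:=\Delta(2\phi+\Delta)+2^{-r}$ there. Bernstein's inequality for polynomials gives
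\[
|\Phi'(y)|\le\frac{rB}{\sqrt{\sigma^2/4-y^2}}\le\frac{4rB}\sigma,\qquad|y|\le\sigma/4.
\]
Let $|y|\le t$, $\kappa:=4rt/\sigma\le1$ and $z:=|\phi_A(a+y)-\phi|$. Since $\Phi(0)=0$,
\[
z\max\{z,\phi\}\le|\mu(a+y)-\mu(a)|\le\kappa\Delta(2\phi+\Delta)+2^{1-r}.
\]
If $z>0$, this gives $z\le2\kappa\Delta+(\kappa\Delta^2+2^{1-r})/z$. Therefore
\[
z\le2\kappa\Delta+\sqrt{\kappa\Delta^2+2^{1-r}}\le3\sqrt\kappa\,\Delta+m^{-1/2}.
\]

\subsection{Proof of Lemma~\ref{l.alias}}\label{a.alias}

The function $d_A$ is even and subadditive. Let $0<t\le2s$. Every $t'\in[0,2s]$ can be written as $jt+y$, with $|y|\le t/2\le s$ and an integer $0\le j\le3s/t$. Hence $d_A(t')\le(3s/t)\,d_A(t)+\Delta_A(s)$. Taking the supremum over $t'$ proves the claim.

\subsection{Proof of Proposition~\ref{p.align}}\label{a.align}

Put $E:=3\zeta S$. In case (a), every empirical separation is within $2E$ of the true one. In both cases, therefore, $S-4E\le\Delta_A(\tau)\le S$. Lemma~\ref{l.smooth} and the choice of $J$ give $\Delta_A(2^{-J}\tau)\le S/4+E$.

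The $J$ true increments $\Delta_A(2s')-\Delta_A(s')$ thus sum to at least $3S/4-5E\ge S/2$. Each increment used in the selection is within $4E$ of the true one. Hence the selected window satisfies
\[
\Delta_A(2s)-\Delta_A(s)\ge\frac S{2J}-8E\ge\frac S{4J}.
\]
By \eqref{e.acc}, the objective in \eqref{e.align} is within $2E$ of $d_A(t-t^j)$. If $|t^j|\le s$, then $t^j$ is feasible. It follows that $d_A(\hat t^j-t^j)\le4E$ and $|\hat t^j-t^j|\le2s$. Lemma~\ref{l.alias} now gives
\[
|\hat t^j-t^j|\le48JEs/S=144J\zeta s\le s/(32\Lambda).
\]

\subsection{Proof of Proposition~\ref{p.iter}}\label{a.iter}

We show by induction that $\|p-g(x)\|\le\rho$ at the start of every iteration. This holds initially, since $\|g(x^0)\|\le\sqrt{2LD}$.

From $s\le\tau$ and $\eps\le2\rho$ we get $L\alpha\le\rho/(4\Lambda)$. By \eqref{e.frame}, $|R(u^j)|\le\rho/(4\sqrt n)$, and
\[
|t^j|=2\alpha\,|(g(x)-p)^Tu^j+R(u^j)|\le4\alpha\Lambda\rho/\sqrt n\le s.
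\]
By \eqref{e.imp}, $|\hat t^j-t^j|/(2\alpha)\le\rho/(4\sqrt n)$. Since
\[
p^+-g(x)=\sum_{j=1}^n\Bigl(R(u^j)+\frac{\hat t^j-t^j}{2\alpha}\Bigr)u^j,
\]
we obtain $\|p^+-g(x)\|\le\rho/2$.

In an unsuccessful iteration, $\|g(x)\|\le2\rho$, and halving $\rho$ preserves the invariant. In particular, $\|g(x)\|\le\eps$ when the method stops inside the loop. In a successful iteration, the step changes the gradient by at most $\rho/2$, so the invariant is again preserved. Moreover, $g(x)^Tp^+/\|p^+\|>\rho$, so $f$ decreases by at least
\[
\frac{\rho^2}{2L}-\frac{\rho^2}{8L}=\frac{3\rho^2}{8L}\ge\frac{3\eps^2}{32L}.
\]
There is at most one unsuccessful iteration for each value of $\rho$, hence at most $\frac72+\frac12\log_2T\le4T$ in total. There are at most $32T/3$ successful iterations. This proves (i).

Each value of $\rho$ is first used at a point with $\|g\|\le4\rho$. The optimality gap there is at most $4\rho\bar r$ in case (ii), and at most $8\rho^2/\mu_c$ in case (iii). This value of $\rho$ thus allows at most $32L\bar r/(3\rho)$ or $64L/(3\mu_c)$ successes, respectively. Summing over $\rho$ proves (ii) and (iii).

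\subsection{Proof of Proposition~\ref{p.hard}}\label{a.hard}

(i) Since $|z_v|\le2$, induction on the height $j$ gives
\begin{equation}\label{e.range}
0\le V_v\le(5j+4)c_j,\qquad0\le U_v\le(5j+5)c_j.
\end{equation}
This proves the bound on the gap. For $j\ge1$, substituting $U_{v^\pm}$ in \eqref{e.tree} gives
\[
V_v=(1-a_{v^-})V_{v^-}+a_{v^-}(1-a_{v^+})V_{v^+}+E_v,
\]
where $E_v$ depends only on $z_v$, $z_{v^-}$ and $z_{v^+}$. The two coefficients are nonnegative and sum to at most $1$.

The first two derivatives of $\pi$ are bounded by an absolute constant. For $i=1,2$, the $i$-th derivatives of the coefficients therefore have norm at most $C2^{-ij/2}$, and those of $E_v$ at most $C(j+1)2^{j-ij/2}$. Let $G_j$ and $H_j$ be the suprema of $\|\nabla V_v\|$ and $\|\nabla^2V_v\|$ at height $j$. Then $G_0,H_0\le C$, and the product rule with \eqref{e.range} gives
\[
G_j\le G_{j-1}+C(j+1)2^{j/2},\qquad H_j\le H_{j-1}+C2^{-j/2}G_{j-1}+C(j+1).
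\]
Hence $G_j\le C(j+1)2^{j/2}$ and $H_K\le C(K+1)^2$. One more use of the product rule gives the same bound for $\nabla^2U_I$.

\medskip
(ii) Suppose that $\|\nabla F(x)\|\le1$ and $z_I(x)\le1/2$. Call a node $v$ \emph{open} if
\begin{itemize}
\item $z_v\le1/2$;
\item every proper ancestor of $v$ has gate $0$;
\item every right child on the path from the root to $v$, including $v$, has a sibling with gate $1$.
\end{itemize}
The root is open. We show that every open node has an open child, which is impossible in a finite tree. Regard $U_I$ as a function of the scores, and put $\beta_v:=\partial U_I/\partial z_v$. Let $v$ be open and of height $j$.

\noindent{\sc Step 1: the coefficient of $v$.} The score $z_v$ enters $U_I$ through $U_v$, and through the gate $a_v$ in the reward $V$ of its parent. The second contribution to $\beta_v$ is nonnegative. Since $v$ is open, $\partial U_I/\partial U_v=1$. With the convention $a_{v^+}:=1$ for a leaf, \eqref{e.range} gives
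\begin{equation}\label{e.beta}
\begin{aligned}
\beta_v&\ge\chi'(z_v)\bigl((5j+4)c_j-V_v\bigr)+c_j\bigl((1-a_v)a_{v^+}+\psi'(z_v)\bigr)\\
&\ge c_j\bigl((1-a_v)a_{v^+}+\psi'(z_v)\bigr)\ge0.
\end{aligned}
\end{equation}

\noindent{\sc Step 2: the other nodes of its block.} Let $v'\ne v$ share the block of $v$, and let $o$ be their lowest common ancestor. The nodes $v$ and $v'$ have equal height and are not siblings. They are therefore proper descendants of different children of $o$.

If $v$ lies below $o^+$, then $a_{o^-}=1$. In this case $z_{v'}$ enters $V_o$ only through $(1-a_{o^-})V_{o^-}$. If $v$ lies below $o^-$, then $a_{o^-}=0$. In this case $z_{v'}$ enters $V_o$ only through $a_{o^-}U_{o^+}$. In both cases $\beta_{v'}=0$.

\noindent{\sc Step 3: stationarity in the block.} Put $y:=2^{-j/2}x_{[v]}$, $\varrho:=\sqrt{1+\|y\|^2}$ and $\beta:=2^{-j}\beta_v$. Abbreviate $\pi:=\pi(y)$, $w:=w_v$ and $z:=z_v$. By Step 2, the gradient of $F$ in this block is $2^{j/2}G$, where
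\[
G:=\varrho\pi-\beta(w-z\pi)/\varrho.
\]
Thus $\|G\|\le1$. Taking inner products with $\pi$ and with $-w$ gives
\begin{equation}\label{e.two}
\varrho-\frac1\varrho-\frac{\beta z}{\varrho^3}\le1,\qquad\frac{\beta(\|w\|^2-z^2)}\varrho-\varrho z\le\|w\|.
\end{equation}
If $z\le0$, the first inequality gives $\varrho\le2$. Since $\|w\|^2-z^2\ge\|w\|^2/\varrho^2$, the second gives $\beta\le\varrho^3\le8$.

If $0<z\le1/2$, the second inequality gives $\beta\le\frac43\varrho(1+\varrho/2)\le2\varrho^2$. The first then gives $\varrho-2/\varrho\le1$, so $\varrho\le2$ and $\beta\le8$. In both cases $\beta_v<c_j$.

\noindent{\sc Step 4: an open child.} By \eqref{e.beta}, $\psi'(z_v)<1$. Hence $z_v<1/4$ and $a_v=0$. Using \eqref{e.beta} again gives $a_{v^+}<1$. Thus $v$ is not a leaf, and $z_{v^+}<1/2$. If $z_{v^-}\le1/2$, then $v^-$ is open. Otherwise $a_{v^-}=1$, and $v^+$ is open.

\medskip
(iii) Both $\chi$ and $\psi$ vanish on $(-\infty,1/8]$, which gives the stated equality. For $v>i$, the score $z_v$ enters $F_i$ only through the term $z_v+2$ in $V_v$. This term is multiplied by $a_{v-1}$. Indeed, for an internal node, $v-1=v^+$. A leaf $v>1$ is the first node in the subtree of some right child $o^+$; then $v-1=o^-$, and $U_{o^+}$ is multiplied by $a_{o^-}$. Since $v-1\ge i$, the factor $a_{v-1}$ is replaced by zero in $F_i$.

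\medskip
(iv) For a leaf $i$, the score $z_i$ enters $F_i$ only through $V_i=9(z_i+2)$. The reward $U_I$ is affine in $V_i$. Its coefficient $\theta_i$ is a product of factors $a_v$ and $1-a_v$, where each gate either has $v<i$ or is replaced by zero. Together with (iii), this proves the claim.

\begin{thebibliography}{99}
\small
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
\bibitem{BBN} A. S. Berahas, R. H. Byrd, J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. SIAM J. Optim. 29 (2019).
\bibitem{BNOP} A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. IEEE Trans. Inf. Theory 67 (2021).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
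\bibitem{CV} S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\bibitem{FD} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic descent. SIAM J. Optim. 25 (2015).
\bibitem{GLPV} S. Gupta, J. C. H. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. NeurIPS (2022).
\bibitem{HR} M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS (2010).
\bibitem{IH} I. A. Ibragimov, R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer (1981).
\bibitem{JLGJ} C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. NeurIPS (2018).
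\bibitem{KY} M. Kimiaei, M. Yousefi. A direction adaptation evolution strategy for noisy derivative-free optimization. arXiv:2607.10416.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS (2001).
\bibitem{LR} F. Liu, L. Roberts. Robust estimators for stochastic model-based derivative-free optimization. arXiv:2611.31853.
\bibitem{PJL} A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. IEEE Trans. Inf. Theory 70 (2024).
\bibitem{RL} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS (2016).
\bibitem{Shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT (2013).
\bibitem{WEB} H. Wang, M. Emmerich, T. B\"ack. Mirrored orthogonal sampling for covariance matrix adaptation evolution strategies. Evol. Comput. 27 (2019).
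\bibitem{WG} Q. Wang, C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\bibitem{XY} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\end{thebibliography}

\end{document}
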